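# How Much Slack Does Policy Regret Need in Online Queuing Systems?

Claude

*Autonomous unpublished manuscript*

## Abstract

In an online queuing system, selfish queues compete for servers that give priority to older packets. Queues with no external regret are stable when service rates exceed arrival rates by a factor larger than $2$. Policy regret also accounts for the long-term effects of a deviation, yet Sentenac, Boursier and Perchet showed that it does not improve this factor. We ask which factor it does require. Against arbitrary strategies, no finite factor is enough. When the $N$ queues follow schedules fixed in advance, the answer is exactly $(1+\sqrt{4N-3})/2$. We then identify what the benchmark lacks. If the deviation may start at any round, the exact factor is $2-1/N$, for arbitrary strategies. If all deviations are allowed and the schedules are correlated only through a common seed, it is exactly $1/(1-(1-1/N)^N)<\frac{e}{e-1}$.

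## 1 Introduction

In many repeated games, efficiency guarantees for Nash equilibria extend to players with no regret. This link is less clear when each round changes the state of the game. The queuing systems of Gaitonde and Tardos (2020) are a basic example, since uncleared packets come back with a higher priority. Efficiency is measured by the *slack* needed for stability, that is, the required ratio between service and arrival rates.

A slack above $2$ suffices for queues with no external regret. A slack above $\frac e{e-1}$ suffices for Nash equilibria of the *patient* game, where each queue picks a fixed distribution over servers to maximize its long-run throughput (Gaitonde and Tardos, 2021).

Sentenac, Boursier and Perchet (2021) proposed policy regret as the learning counterpart of patience. A queue compares itself with what a fixed distribution would have cleared, including the effect of that distribution on the whole system. They gave an unstable schedule with no policy regret and slack $2-O(1/N)$, and then designed a cooperative algorithm that is stable for any slack above $1$.

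Their example shows that policy regret is no better than external regret. To our knowledge, nobody has asked whether it is as good: **at what slack does the absence of policy regret imply stability?**

We answer this question for policy regret and for two stronger benchmarks.

**Theorem 1** (summary of Sections 3 and 4). *With $N\ge2$ queues, the threshold slack above which no regret implies stability is as follows.*

| Strategies of the queues | Policy regret | One-switch deviations | All deviations |
|---|---|---|---|
| Public schedules | $\frac{1+\sqrt{4N-3}}2$ | $2-\frac1N$ | $\frac1{1-(1-1/N)^N}$ |
| Schedules | $\frac{1+\sqrt{4N-3}}2$ | $2-\frac1N$ | $2-\Theta(\frac1N)$ |
| Arbitrary | $+\infty$ | $2-\frac1N$ | $2-\Theta(\frac1N)$ |

For the first column, the best known lower bound was $2-O(1/N)$, and we know of no earlier upper bound. The patient notion of regret thus gives a much weaker guarantee than the myopic one. The first row contains the example of Sentenac et al. For such schedules, patience does go below $2$, provided that deviations may use the same clock and seed as the schedule.

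Section 2 defines the model and the terms of the table. Section 3 treats policy regret and Section 4 the stronger benchmarks. Complete proofs are in the appendices.

### 1.1 Additional related work

Policy regret is due to Arora, Dekel and Tewari (2012), and Arora et al. (2018) studied it in repeated games. Letting the benchmark start at any round is the idea behind adaptive regret (Hazan and Seshadhri, 2009).

Fu, Hu and Lin (2022) extended the queuing model to networks. They also refined the factor $2$ for external regret into factors $(2k-1)/k$. Our Lemma 2 adapts the counting of old packets used by them and by Gaitonde and Tardos (2020). The difference is that here the state, and possibly the other queues, respond to the deviation.

Gaitonde and Tardos (2021) characterized long-run rates under fixed independent distributions and proved their $\frac e{e-1}$ bound by a deformation argument. We borrow their lattice of tight sets and their symmetric example. We replace the deformation by a server-by-server inequality, which allows schedules to vary arbitrarily over time.

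Polynomial lower bounds on the slack were known when servers ignore ages (Gaitonde and Tardos, 2020). Ours holds despite the priority rule. Other variants of the model include bids (Freund, Lykouris and Weng, 2022) and server buffers (Abel et al., 2025; Palma Foster and Tardos, 2026).

## 2 Queuing model

There are $N\geq 2$ queues with arrival rates $\lambda_i\in(0,1]$, and $K\ge N$ servers with rates $1\ge\mu_1\ge\dots\ge\mu_K\ge0$. Queues start empty. Each round proceeds as follows.

- Queue $i$ receives a packet with probability $\lambda_i$ and stamps it with the current time. It chooses a server and sends it its oldest packet, if it has one.
- Server $j$ selects the oldest packet it received, with uniform tie-breaking, and clears it with probability $\mu_j$. Uncleared packets return to their queues.

A queue *idles* when it chooses a server of rate $0$. Let $A_i(t)$ and $D_i(t)$ count the packets received and cleared by queue $i$ up to round $t$. The system is **stable** if $(A_i(t)-D_i(t))/t\to0$ almost surely for every $i$.

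Write $M_k=\mu_1+\dots+\mu_k$, $\lambda(S)=\sum_{i\in S}\lambda_i$ and $L=\lambda([N])$. The **slack** is the largest $\eta$ such that
$$M_{|S|}\ge\eta\,\lambda(S)\qquad\text{for all }S\subseteq[N].$$

**Strategies.** Before play, each queue receives a random signal. The signals may be correlated with each other, but are independent of arrivals, services and tie-breaks. A strategy chooses servers from the signal and the queue's own arrivals and successes. We distinguish two special classes of profiles.

- In a **schedule**, choices depend only on the signal and the round.
- In a **public schedule**, all choices are moreover independent conditionally on a common seed. The signal of a queue consists of this seed and its own choices.

The example of Sentenac et al. and the centralized policy that their algorithm learns are both public schedules.

**Regrets.** Let $D_i^\sigma$ count the packets cleared by $i$ when it uses strategy $\sigma$ and the others keep their strategies. For a class $\Sigma$ of deviations, set
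$$R_i^\Sigma(T)=\sup_{\sigma\in\Sigma}\mathbb E[D_i^\sigma(T)]-D_i(T),$$
where the expectation covers the whole counterfactual run. A profile has *no regret* if $\limsup_T R_i^\Sigma(T)/T\le0$ almost surely for every $i$. We use three nested classes.

- **Policy regret:** draw every choice independently from a fixed distribution $p$.
- **One-switch regret:** follow the original strategy up to some round, then draw from a fixed $p$.
- **Full regret:** use any strategy, with the same signal.

The *threshold* of a class of profiles is the infimum of those $\eta$ for which no regret implies stability on every instance with $N$ queues and slack at least $\eta$.

## 3 The limits of policy regret

Let $\eta_N=\frac{1+\sqrt{4N-3}}2$, the positive root of $\eta(\eta-1)=N-1$. It exceeds $2$ as soon as $N\ge4$.

**Theorem 2.** *If $\eta\ge\eta_N$, every schedule with no policy regret is stable.*

*For every $\eta'<\eta_N$, some instance with slack at least $\eta'$ has an unstable public schedule whose policy regrets are almost surely at most $O(\sqrt{T\log T})$. Its choices are i.i.d. across rounds.*

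Sentenac et al. compare the actual and counterfactual runs on successive windows of lengths $w_k=k^2$. Our example also has regret at most $o(w_k)$ on these windows, so it strengthens their Proposition 1 in that form too.

*Sketch of proof.* Normalize the rate of one large queue to about $1$. There is one server of rate $\eta$, and $N-1$ servers slightly too slow for the large queue. Small queues of total rate $\eta-1$ take turns on the fast server, so that no server leaves enough capacity for the large queue. Total capacity is $\eta+N-1$ and total demand is $\eta$. This is compatible with slack $\eta$ up to $\eta+N-1=\eta^2$.

The upper bound must handle schedules that let queues build up old packets and then block a deviation in bursts. We bound the delay suffered by a deviation in terms of the other queues' delays in the original run. These delays are in turn bounded by their own benchmarks. For $\eta\ge\eta_N$, the resulting inequalities form a contraction. See Appendices B.1 and B.2. ∎

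If queues react to their observations, bursts can be used as a threat that is never carried out, as in folk theorems. The contraction then disappears.

**Proposition 1.** *For every $N\ge2$, there are instances with arbitrarily large slack and an unstable profile with no policy regret. No shared randomness is needed.*

## 4 Stronger benchmarks

### 4.1 Choosing when to deviate

A queue that has fallen behind holds old packets, and hence has priority. A deviation that starts at round $1$ need not inherit this advantage. One that starts later does, and this defeats any threat.

**Theorem 3.** *If $\eta\ge2-\frac1N$, every profile with no one-switch regret is stable.*

The theorem covers history-dependent and arbitrarily correlated strategies. In particular, it applies to every profile with no full regret.

### 4.2 Using the shared randomness

Let $c_k=1-(1-1/k)^k$, which decreases to $1-1/e$.

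**Theorem 4.** *If $\eta\ge1/c_N$, every public schedule with no full regret is stable.*

The constant comes from a one-round inequality. Suppose each queue $l$ independently chooses server $j$ with probability $p_{lj}$. Define
$$\pi_j(S)=\prod_{l\in S}(1-p_{lj}),\qquad f_p(S)=\sum_j\mu_j\,(1-\pi_j(S)).$$
Then $f_p(S)$ is the clearing rate of $S$ when its queues are nonempty and have priority. Expanding gives
$$\begin{aligned}\beta_p(S,S')&:=f_p(S)+f_p(S')-f_p(S\cup S')-f_p(S\cap S')\\&=\sum_j\mu_j\,\pi_j(S\cap S')\,\big(1-\pi_j(S\setminus S')\big)\big(1-\pi_j(S'\setminus S)\big)\ \ge 0.\end{aligned}\tag{1}$$
For $i\in S\subseteq U$, let
$$v_i=\max_j\mu_j\pi_j(U\setminus i),\qquad\gamma_p(i,S,U)=\sum_jp_{ij}\big(v_i-\mu_j\pi_j(S\setminus i)\big)_+ .$$
When $\gamma_p(i,S,U)>0$, queue $i$ can increase $f_p$ simultaneously on all sets between $S$ and $U$.

**Lemma 1.** *Let $|U|=k\geq 1$. Let $\mathcal T$ be a family of subsets of $U$ that contains $\emptyset$ and $U$ and is closed under union and intersection. Let $S_i$ be its smallest member containing $i$. If $\beta_p$ vanishes on $\mathcal T\times\mathcal T$ and $\gamma_p(i,S_i,U)=0$ for all $i\in U$, then $f_p(U)\ge c_kM_k$.*

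To prove Theorem 4, we take for $U$ the oldest queues at a time when their age is growing, and for $\mathcal T$ the subsets of $U$ that use all the service available to them. The absence of regret forces the hypotheses of Lemma 1 to hold on average around that time.

### 4.3 Matching examples

**Proposition 2.** *There are unstable profiles of each of the following kinds, with slack arbitrarily close to the stated value:*

1. *a public schedule with no one-switch regret, at $2-1/N$;*
2. *a public schedule with no full regret, at $1/c_N$;*
3. *for $N\ge4$, a schedule with no full regret, at $\frac{N}{\lceil N/2\rceil+1}\ge2-\frac6{N+3}$.*

Theorems 2–4 and Propositions 1–2 give all entries of Theorem 1.

## 5 Conclusion

Policy regret needs a slack of order $\sqrt N$ for schedules, and gives no stability guarantee for general strategies. Allowing one switch restores the factor $2$. Among schedules with no full regret, the gap between $\frac e{e-1}$ and $2$ is asymptotically the gap between public and private correlation.

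These results concern regret conditions, and we do not claim that a learning algorithm can meet them against every opponent. They give stability and not bounded moments, since a queue may hold back $o(t)$ packets without violating them. The exact values of the two entries $2-\Theta(1/N)$ remain open.

## A Fluid limits

We use the standard fluid scaling (see Dai, 1995). All runs share the same signals, arrivals, tie-breaking randomness and server success coins. Integer parts are omitted.

Let $H_i(t)$ be the stamp of packet number $D_i(t-1)+1$ of queue $i$. The queue is nonempty at round $t$ exactly when $H_i(t)\le t$. By the law of large numbers, almost surely and simultaneously for all runs,
$$\max_{t\le T}|H_i(t)-D_i(t)/\lambda_i|=o(T).$$

Take increasing integers $T_n$ and one run for each $n$, possibly always the same. A *fluid limit* $h=(h_i)_i$ is a uniform limit on $[0,1]$ of the functions $u\mapsto D_i(uT_n)/(\lambda_iT_n)$, along a subsequence that may depend on the sample point. By Arzelà–Ascoli, every subsequence has such a limit. Each $h_i$ is nondecreasing and $1/\lambda_i$-Lipschitz, with $0\le h_i(u)\le u$. We call $y_i(u)=u-h_i(u)$ the *age* of queue $i$.

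The following facts are used throughout.

- **(F1)** If $h_i(u)<u$, then for large $n$, queue $i$ is nonempty at all rounds $t$ with $t/T_n$ near $u$. If $h_i(u)<h_l(u)$, then also $H_i(t)<H_l(t)$ at those rounds.
- **(F2)** By Azuma–Hoeffding and Borel–Cantelli, a martingale with bounded increments attached to the $n$-th run is almost surely $o(T_n)$ up to round $T_n$. Per-round counts can therefore be replaced by their conditional expectations.
- **(F3)** For a finite family of Lipschitz functions, almost every $u$ is *regular*: all the functions are differentiable at $u$, and any two that agree at $u$ have the same derivative there.
- **(F4)** By Fatou's lemma, a deterministic bound on $h_i(u)$ or on an integral of $h_i$ that holds almost surely for all fluid limits also holds asymptotically in expectation.

**Lemma 2.** *Suppose that queue $i$ chooses uniformly in $[k]$ after round $sT_n$, the other strategies being arbitrary. Almost surely, every fluid limit with $y_i>0$ on $(s,v)$ satisfies*
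$$M_k(v-s)\le k\lambda_i\big(h_i(v)-h_i(s)\big)+\sum_{l\ne i}\lambda_l\big(h_i(v)-h_l(s)\big)_+ .$$

*Proof.* Consider a round $t$ at which $i$ is nonempty. Condition on the past, the current arrivals and the other queues' choices. Call a server $j\le k$ *blocked* if another queue sends it a packet with stamp at most $H_i(t)$. Let
$$X_t=k\cdot\mathbf 1\{i\text{ clears a packet on an unblocked server}\}+\#\{\text{blocked servers that clear a packet}\}.$$
Each server $j\le k$ contributes $\mu_j$ to the conditional mean of $X_t$, which is thus $M_k$. Moreover, $X_t$ is at most $k\cdot\mathbf 1\{i\text{ clears}\}$ plus the number of packets with stamp at most $H_i(t)$ cleared by the others at round $t$.

Fix $s<s'<v'<v$. By (F1), queue $i$ is nonempty between rounds $s'T_n$ and $v'T_n$. During these rounds, queue $l$ clears at most $\big(A_l(H_i(v'T_n))-D_l(s'T_n)\big)_+$ such packets, because it clears its packets in order. Sum over $t$, divide by $T_n$ and apply (F2). Then let $s'\downarrow s$ and $v'\uparrow v$. ∎

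## B Proofs of Section 3

### B.1 Proof of Theorem 2: stability

We first show that a deviation delays the other queues by at most its own maximal age.

**Lemma 3.** *For a schedule, let $h$ and $\tilde h$ be fluid limits, along the same subsequence, of the original run and of a run in which $i$ deviates. Let $x=\max_{[0,1]}\tilde y_i$. Then $\tilde y_l\le y_l+x$ for every $l\ne i$.*

*Proof.* Let $d_l=h_l-\tilde h_l$ and $d=\max_{l\ne i}d_l$. Take a regular $u$ with $d(u)>x$, and let $G=\{l\ne i:d_l(u)=d(u)\}$. For $l\in G$ we have $\tilde y_l(u)\ge d(u)>\tilde y_i(u)$. So near $u$ in the second run, $l$ is nonempty and strictly older than $i$.

Suppose that, at a round near $uT_n$, server $j$ clears a packet of $l\in G$ in the first run. In the second run, $l$ also sends a packet to $j$, so $j$ clears a packet of some queue $l'\ne i$.

We claim that $l'\in G$. Otherwise, (F1) gives $\tilde h_{l'}(u)\le\tilde h_l(u)$, and $d_{l'}(u)<d_l(u)$ then gives $h_{l'}(u)<h_l(u)$. But $l'$ chooses $j$ in both runs, so it would have beaten $l$ in the first.

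Near $u$, the set $G$ therefore clears at least as many packets in the second run as in the first. By (F3), $\lambda(G)d'(u)\le0$. Since $d(0)=0$, it follows that $d\le x$. ∎

Assume there is no policy regret, and define the deterministic numbers
$$b_i=\limsup_{T\to\infty}\Big(1-\frac{\sup_p\mathbb E[D_i^p(T)]}{\lambda_iT}\Big)\in[0,1].$$
Almost surely, $\liminf_T D_l(T)/(\lambda_lT)\ge1-b_l$. Hence every fluid limit of the original run has $y_l\le b_l$, and it suffices to prove that all $b_l$ vanish.

**Bounding one benchmark.** Call $k$ *admissible* for $i$ if $M_k\ge(k-1)\lambda_i+L$. For such a $k$, let $i$ choose uniformly in $[k]$ from the start. Take $h,\tilde h,x$ as in Lemma 3.

If $x>0$, let $v$ be a time with $\tilde y_i(v)=x$, and let $s$ be the last zero of $\tilde y_i$ before $v$. Put $w=\tilde h_i(v)-\tilde h_i(s)=v-s-x\ge0$. By Lemma 3,
$$\tilde h_i(v)-\tilde h_l(s)=w+\tilde y_l(s)\le w+b_l+x.$$
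Lemma 2 gives
$$M_k(w+x)\le\big((k-1)\lambda_i+L\big)w+\sum_{l\ne i}\lambda_l(b_l+x).$$
By admissibility,
$$(M_k-L+\lambda_i)\,x\le\sum_{l\ne i}\lambda_lb_l .$$
This also holds when $x=0$, and the coefficient of $x$ is positive. As $\tilde y_i(1)\le x$, (F4) yields the same inequality with $b_i$ in place of $x$.

Let $Z=\sum_l\lambda_lb_l$. Adding $\lambda_ib_i$ to both sides, we obtain for any admissible $k_i$
$$\lambda_ib_i\le\theta_iZ,\qquad\theta_i=\frac{\lambda_i}{M_{k_i}-L+2\lambda_i}.$$
It remains to choose the $k_i$ so that $\sum_i\theta_i<1$, which forces $Z=0$.

**Choosing the $k_i$.** Recall that $\eta(\eta-1)\ge N-1$. Let $B=\{i:\lambda_i>L/\eta\}$ and $m=|B|$, so that $m<\eta$.

- For $i\notin B$, take $k_i=N$. It is admissible because $M_N-L\ge(\eta-1)L\ge(N-1)L/\eta\ge(N-1)\lambda_i$.
- For $i\in B$, take $k_i=m$. We have $M_m\ge\eta\lambda(B)\ge\eta\lambda_i+(m-1)L$. Admissibility follows from $\eta\lambda_i>L$ if $m=1$, and from $\eta>m$ if $m\ge2$.

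In all cases $M_{k_i}>L$, so $\theta_i<1/2$. This settles $N=2$.

Now let $N\ge3$, so that $\eta\ge2$. If $B$ is empty, every $\theta_i$ is at most $1/(N+1)$ and we are done. Otherwise,
$$\sum_{i\notin B}\theta_i\le\frac{L-\lambda(B)}{(\eta-1)L}<\frac1\eta\le\frac12 .$$
We finally check that $\sum_{i\in B}\theta_i\le1/2$. This is already known for $m=1$. For $m=2$, we have $M_2-L\ge\eta\lambda_i$, so $\theta_i\le1/(\eta+2)\le1/4$. For $m\ge3$, we have $M_m-L>2L$, so the sum is at most $\lambda(B)/(2L)$. ∎

### B.2 Proof of Theorem 2: the unstable schedule

We need the long-run rates under correlated i.i.d. choices. For independent choices, Gaitonde and Tardos (2021) identified them by a different method. The quadratic program below is the classical one of Fujishige (1980).

**Lemma 4.** *Suppose that the vectors of choices are i.i.d. across rounds and independent of everything else. Let $f(S)=\sum_j\mu_j\,\mathbb P(\text{some }l\in S\text{ chooses }j)$. There are rates $\rho_i\le\lambda_i$ such that $|\mathbb E D_i(t)-\rho_it|\le C\sqrt t$, where $C$ depends only on the arrival rates. Moreover,*
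$$\frac{\rho_i}{\lambda_i}\le\max_{S\not\ni i}\frac{f([N])-f(S)}{L-\lambda(S)}.\tag{2}$$

*Proof.* Let $\rho$ minimize $\sum_l(\lambda_l-x_l)^2/\lambda_l$ over $\mathcal P=\{x\ge0:x(S)\le f(S)\text{ for all }S\}$. Since $\mathcal P$ is closed downwards, $\alpha_l:=1-\rho_l/\lambda_l\ge0$. Optimality gives $\langle\alpha,x-\rho\rangle\le0$ on $\mathcal P$.

Reveal each stamp only when the preceding packet is cleared. Then $H(t)$ is a Markov chain, in which $H_l$ jumps by an independent geometric variable of mean $1/\lambda_l$ at each clearing. Let $r\in\mathcal P$ be the vector of conditional clearing probabilities at round $t$, and let $Y_l=t-H_l(t)$.

For $a\ge0$, the queues of $S=\{l:Y_l>a\}$ are nonempty and have priority, so $r(S)=f(S)\ge\rho(S)$. Integrating over $a$, and using $r_l=0$ when $Y_l<0$, gives $\langle Y,r-\rho\rangle\ge0$.

Let $V(t)=\sum_l\lambda_l\big(H_l(t)-\rho_lt/\lambda_l\big)^2$, and note that $H_l(t)-\rho_lt/\lambda_l=\alpha_lt-Y_l$. The conditional drift of $V$ is at most
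$$2\langle t\alpha-Y,\ r-\rho\rangle+C'\le C',$$
where $C'$ depends only on the arrival rates. Thus $\mathbb E V(t)=O(t)$. Since $\lambda_lH_l(t+1)-D_l(t)$ is a martingale of mean $1$, the first claim follows.

For (2), write $\langle\alpha,x\rangle=\int_0^\infty x(\{\alpha>a\})\,da$. Giving priority by decreasing $\alpha_l$ to always nonempty queues yields a point of $\mathcal P$ with $x(S)=f(S)$ on all these level sets. The maximizer $\rho$ must have the same property. Take $S=\{l:\alpha_l>\alpha_i\}$. Every $l\notin S$ has $\rho_l/\lambda_l\ge\rho_i/\lambda_i$, and $\rho([N]\setminus S)\le f([N])-f(S)$. ∎

**The instance.** Let $\nu=1/\eta_N$, so that $(N-1)\nu^2=1-\nu$. Take $K=N+1$ and
$$\mu=(1,\nu,\dots,\nu,0),\qquad\lambda=(\lambda_1,\nu^2,\dots,\nu^2),\qquad\nu<\lambda_1<\nu(2-\nu).$$
The slack is
$$\min_{k\le N}\frac{1+(k-1)\nu}{\lambda_1+(k-1)\nu^2}=\frac1{\lambda_1},$$
which tends to $\eta_N$ as $\lambda_1\downarrow\nu$. We have $L=\lambda_1+1-\nu>1$, and $r:=\lambda_1/L$ lies in $(\nu,\lambda_1)$.

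**The schedule.** At each round, the seed assigns server $1$ to exactly one queue: to queue $1$ with probability $\nu$, and to each other queue with probability $\nu^2$. When queue $1$ is not selected, it chooses server $2$ with probability $\frac{r-\nu}{\nu(1-\nu)}\in(0,1)$. In all other cases the queues idle.

There are no collisions on servers of positive rate. So $D_i(t)=\min_{0\le s\le t}\big(A_i(s)+C_i(t)-C_i(s)\big)$, where $C_i$ counts i.i.d. service opportunities. Almost surely,
$$D_1(t)=rt+O(\sqrt{t\log t}),\qquad D_l(t)=\lambda_lt+O(\sqrt{t\log t})\quad(l\ge2).$$
Since $r<\lambda_1$, the system is unstable.

**The regret.** Lemma 4 applies after any deviation to a fixed distribution, with a uniform constant. A queue $l\ge2$ obtains a rate at most $\lambda_l$.

If queue $1$ deviates, then $f(S)=\lambda(S)$ for $S\not\ni1$. Whatever server it picks, it adds at most $\nu$ to the total $1-\nu$ of the others, so $f([N])\le1$. By (2),
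$$\rho_1\le\lambda_1\max_{S\not\ni1}\frac{1-\lambda(S)}{L-\lambda(S)}=\frac{\lambda_1}L=r .$$
All policy regrets are therefore at most $O(\sqrt{T\log T})$.

The $k$-th window of length $k^2$ ends at a round $O(k^3)$. The same estimates at its two ends bound the regret on it by $O(k^{3/2}\sqrt{\log k})=o(k^2)$. ∎

### B.3 Proof of Proposition 1

Take $\mu=(1,0,\dots,0)$ and $\lambda_i=\lambda<1/N$, so that the slack is $1/(N\lambda)$. Queue $l$ uses server $1$ at rounds congruent to $l$ modulo $N$, and idles otherwise, with two exceptions.

- Queue $1$ uses each of its turns only with probability $Nr$, where $r<\lambda$ is fixed below.
- After its first failure on server $1$, queue $2$ uses that server exactly during the *bursts* $[2^{n+W},(1+\kappa)2^{n+W}]$, $n\ge0$. Here $\kappa=\lambda/8$, and $W$ is private and uniform on $[0,1]$.

In the original run, no such failure occurs. The queues $l\ge2$ are stable, and thus have no regret, while $D_1(T)/T\to r$. We show that $\sup_p\mathbb E D_1^p(T)\le(\lambda-c)T+o(T)$ for some $c\in(0,\lambda/2]$. The counterfactual runs do not depend on $r$, so taking $r=\lambda-c$ will finish the proof.

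The bound is clear if $p$ gives server $1$ probability at most $\lambda/2$. Otherwise, let $\tau$ be the time of the first failure of queue $2$. Before $\tau$, this queue evolves as if it were alone, and the lone queue is empty after infinitely many of its turns. After each such turn, it fails at the next one with probability at least $(1-\lambda)^{N-1}\lambda^3/4$. Indeed, it suffices that its next packet arrives exactly at that turn, and that queue $1$ then receives a packet, chooses server $1$ and wins. Hence $\mathbb P(\tau>\sqrt T)\to0$ uniformly in such $p$.

The bursts contain at most $2\kappa T+O(\log T)$ rounds up to $T$. So with probability tending to $1$, we have $\tau\le\sqrt T$, $D_2(T)\le\lambda T/4+o(T)$ and $H_2(T)\le T/3$.

For large $T$, a burst starts in $[T/(1+\kappa),\,T/(1+\kappa/2)]$ with probability $q=\log_2\frac{1+\kappa}{1+\kappa/2}>0$. When all these events hold, queue $2$ sends a packet of stamp at most $T/3$ at every round from the start of this burst to $T$. Then $D_1^p(T)\le A_1(T/(1+\kappa/2))$. The bound follows with $c=\min\big(\lambda/2,\ q\lambda\kappa/(2+\kappa)\big)$. ∎

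## C Proofs of Section 4

Both theorems start from a group of oldest queues whose age is growing.

**Lemma 5.** *Suppose an unstable profile has no one-switch regret (respectively, no full regret). There are deterministic $T_n$ and $h$ with the following properties.*

- *(a) The rescaled original run converges almost surely to $h$.*
- *(b) For all $i$, all $u\in[0,1]$ and all deviations $\sigma_n$ in the benchmark, $\limsup_n\mathbb E[D_i^{\sigma_n}(uT_n)]/(\lambda_iT_n)\le h_i(u)$.*
- *(c) For $s$ in a subset of $(0,1)$ of positive measure, the queues of $U=\arg\min_lh_l(s)$ satisfy $h_l(s)<s$ and have a common derivative $h_l'(s)=g<1$.*

*For a public schedule with no full regret, (a) and (b) can be made to hold conditionally on almost every value of the seed.*

*Proof.* The benchmark allows following the original strategy up to $T$. So $(\mathbb E D_i(T)-D_i(T))_+/T\to0$ almost surely, and also in $L^1$. As the difference is centered, $\mathbb E|D_i(T)-\mathbb E D_i(T)|=o(T)$. Taking expectations in the regret condition also gives
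$$\sup_\sigma\mathbb E D_i^\sigma(T)\le\mathbb E D_i(T)+o(T).\tag{3}$$

If $\mathbb E D_i(T)/T\to\lambda_i$ for all $i$, the system is stable. We may therefore choose $T_n$ such that the rescaled expectations converge uniformly to some $h$ with $\min_lh_l(1)<1$. Along a subsequence, the run itself converges almost surely at all rational $u$, hence uniformly. This gives (a), and (3) gives (b).

The Lipschitz function $u-\min_lh_l(u)$ vanishes at $0$ and is positive at $1$. It is thus positive with positive derivative on a set of positive measure. With (F3), this gives (c).

For a public schedule with seed $\omega$, let $V_i(T)$ be the best value of $\mathbb E[D_i^\sigma(T)\mid\omega]$. It is a maximum over finitely many deterministic $T$-round strategies. A deviation may select the best one as a function of $\omega$, so $\mathbb E V_i(T)\le\mathbb E D_i(T)+o(T)$ by (3). Since $V_i(T)\ge\mathbb E[D_i(T)\mid\omega]$, we get $\mathbb E|V_i(T)-\mathbb E D_i(T)|=o(T)$.

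Along a further subsequence, $V_i(uT_n)/(\lambda_iT_n)\to h_i(u)$ almost surely for rational $u$. This extends to all $u$ because $V_i$ is $1$-Lipschitz, and gives the conditional form of (b). That of (a) follows from Fubini's theorem. ∎

Fix $s$ and $U$ as in (c). If a deviation starts at round $sT_n$, then almost surely all its fluid limits $\tilde h$ agree with $h$ on $[0,s]$. By the Lipschitz bound, there is a deterministic $\delta_0>0$ such that
$$\tilde h_l(s+\delta_0)<s\quad\text{and}\quad\tilde h_l(s+\delta_0)<h_{l'}(s)\qquad\text{for all } l\in U,\ l'\notin U.\tag{4}$$
So on $[s,s+\delta_0]$, the queues of $U$ are nonempty and have priority over all others.

### C.1 Proof of Theorem 3

Suppose the profile is unstable, and take $s,U,g$ from Lemma 5. Let $k=|U|$, and let $i$ have the smallest arrival rate in $U$. Let it switch to the uniform distribution on $[k]$ at round $sT_n$. For $\delta\le\delta_0$, Lemma 2 and (4) give
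$$M_k\delta\le\big((k-1)\lambda_i+\lambda(U)\big)\big(\tilde h_i(s+\delta)-h_i(s)\big).$$
The first factor on the right is at most $(2-1/k)\lambda(U)\le\eta\lambda(U)\le M_k$. Hence $\tilde h_i(s+\delta)\ge h_i(s)+\delta$. By (F4) and Lemma 5(b), $h_i(s+\delta)\ge h_i(s)+\delta$ for all small $\delta$. This contradicts $g<1$. ∎

### C.2 Proof of Lemma 1

Let $r=\min_{i\in U}v_i$, attained at $i_0$, and let $x_j=\sum_{l\in U}p_{lj}$. Note that $\sum_jx_j=k$.

We first claim that whenever $x_j>0$,
$$\mu_j\pi_j(U\setminus i)\ge r\quad\text{for some }i\in U.\tag{5}$$
Let $W=\{l\in U:p_{lj}>0\}$. Take $S'\in\mathcal T$ maximal among the members that do not contain $W$, and take $i\in W\setminus S'$. By maximality, $W\subseteq S_i\cup S'$.

The $j$-th term of $\beta_p(S_i,S')$ in (1) vanishes, and $\pi_j(S_i\setminus S')<1$. This leaves two cases.

- If $\mu_j\pi_j(S_i\cap S')=0$, then $\mu_j\pi_j(S_i\setminus i)$ and $\mu_j\pi_j(U\setminus i)$ are both zero.
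- If $\pi_j(S'\setminus S_i)=1$, then $W\subseteq S_i$, and these two quantities are again equal.

Since $p_{ij}>0$ and $\gamma_p(i,S_i,U)=0$, the first quantity is at least $v_i\ge r$. This proves (5).

Order $U$ with this queue $i$ last. Expanding $1-\pi_j(U)$ according to the first queue that chooses $j$ gives $1-\pi_j(U)\ge x_j\pi_j(U\setminus i)$. Hence, for every $j$,
$$\mu_j(1-\pi_j(U))\ge rx_j.\tag{6}$$

For a second bound, take $i$ from (5) if $x_j\ge1$, and $i=i_0$ if $x_j<1$. In both cases, $r(x_j-1)\le\mu_j\pi_j(U\setminus i)(x_j-1)$. Therefore
$$\mu_j\pi_j(U)+r(x_j-1)\le\mu_j\,(x_j-p_{ij})\prod_{l\in U\setminus i}(1-p_{lj})\le\mu_j\Big(1-\frac1k\Big)^k.$$
The last step is the AM–GM inequality for $k$ nonnegative factors with sum $k-1$. Equivalently,
$$\mu_j(1-\pi_j(U))\ge c_k\mu_j+r(x_j-1).\tag{7}$$
Sum (7) over $j\le k$ and (6) over $j>k$. The terms in $r$ cancel, leaving $f_p(U)\ge c_kM_k$. ∎

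### C.3 Proof of Theorem 4

Suppose the schedule is unstable. Fix a seed for which Lemma 5 holds conditionally. The choices at round $t$ are now independent, with deterministic laws $p^t$.

Let $\Phi$ be the finite family of all functions $p\mapsto f_p(S)$ and $p\mapsto\gamma_p(i,S,U)$. Along a subsequence, for each $\varphi\in\Phi$, the function $u\mapsto T_n^{-1}\sum_{t\le uT_n}\varphi(p^t)$ converges uniformly to a Lipschitz function $F_\varphi$.

Choose $s$ in Lemma 5(c) to be a Lebesgue point of every $F_\varphi'$. Write $\bar\varphi=F_\varphi'(s)$, and extend this notation linearly. With $e(u)=\sum_{\varphi\in\Phi}|F'_\varphi(u)-\bar\varphi|$, we have
$$E(\delta):=\int_s^{s+\delta}e(u)\,du=o(\delta).$$

**Step 1: tight sets.** At round $t$, a set $S$ clears at most $f_{p^t}(S)$ packets in conditional expectation. Equality holds for $S=U$ near $sT_n$. Hence $\bar f(S)\ge g\lambda(S)$ for all $S\subseteq U$, with equality for $U$.

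Let $\mathcal T$ be the family of subsets of $U$ with equality. For $S,S'\in\mathcal T$,
$$0\le\bar\beta(S,S')=\big(g\lambda(S\cup S')-\bar f(S\cup S')\big)+\big(g\lambda(S\cap S')-\bar f(S\cap S')\big)\le0 .$$
So $\mathcal T$ is closed under union and intersection, and $\bar\beta$ vanishes on $\mathcal T\times\mathcal T$. Define $S_i$ as in Lemma 1.

**Step 2: $\bar\gamma(i,S_i,U)=0$ for every $i\in U$.** Suppose it is positive for some $i$, and let $\varepsilon\in(0,1)$. From round $sT_n$ on, queue $i$ modifies its law as follows. For each $j$ with $\mu_j\pi_j(S_i\setminus i)<v_i$, it moves mass $\varepsilon p_{ij}$ from $j$ to a server attaining $v_i$. All these quantities are computed from $p=p^t$.

Call the new laws $q$. For $i\in S$ we have $f_p(S)=f_p(S\setminus i)+\sum_jp_{ij}\mu_j\pi_j(S\setminus i)$. Since $\pi_j$ decreases under inclusion,
$$f_q(S)-f_p(S)\ \ge\ \begin{cases}0&\text{if }i\notin S,\\ \varepsilon\,\gamma_p(i,S_i,U)&\text{if }S_i\subseteq S\subseteq U,\\-\varepsilon&\text{otherwise.}\end{cases}$$
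Subsets of $U$ in the third case do not belong to $\mathcal T$, so they have $\bar f(S)>g\lambda(S)$.

For small $\varepsilon$, there is therefore $\kappa>0$ with the following property. For every fluid limit $\tilde h$ of the deviation, almost every $u\in[s,s+\delta_0]$, and every $S\subseteq U$ strictly older than $U\setminus S$ at $u$,
$$\sum_{l\in S}\lambda_l\tilde h'_l(u)\ge g\lambda(S)+\kappa\,\mathbf 1\{i\in S\}-e(u).\tag{8}$$
Here we used (4), (F1) and (F2).

For $l\in U$, let $z_l(u)=\tilde h_l(u)-h_i(s)-g(u-s)$, so that $z_l(s)=0$. For $a\ge0$, let $\Psi_a=\sum_{l\in U}\lambda_l\min(z_l,a)$. By (F3) and (8) applied to $S=\{l:z_l<a\}$, almost everywhere
$$\Psi_a'\ge\kappa\,\mathbf 1\{z_i<a\}-e .$$
Fix $\delta\le\delta_0$ and integrate over $[s,s+\delta]$ or its initial segments.

- With $a=0$, we get $z_i\ge-E(\delta)/\lambda_i$ throughout.
- With $a=\kappa\delta/(2\lambda(U))$, the bound $\Psi_a\le a\lambda(U)$ shows that $\{z_i<a\}$ has measure at most $\delta/2+E(\delta)/\kappa$.

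Together these give, with a deterministic error term,
$$\int_s^{s+\delta}z_i(u)\,du\ge\frac{\kappa\delta^2}{4\lambda(U)}-o(\delta^2).$$
By (F4) and Lemma 5(b), the same lower bound holds for $\int_s^{s+\delta}\big(h_i(u)-h_i(s)-g(u-s)\big)\,du$. This integral is $o(\delta^2)$ because $h_i'(s)=g$, a contradiction.

**Step 3: averaging Lemma 1.** Let $k=|U|$ and
$$\Gamma(p)=\sum_{i\in U}\gamma_p(i,S_i,U)+\sum_{S,S'\in\mathcal T}\beta_p(S,S').$$
This function is continuous and nonnegative, and $\bar\Gamma=0$ by Steps 1 and 2.

Fix $\varepsilon>0$. By Lemma 1, $\Gamma$ is positive on the compact set $\{p:f_p(U)\le c_kM_k-\varepsilon\}$. So for some constant $C$ and all $p$,
$$f_p(U)\ge c_kM_k-\varepsilon-C\,\Gamma(p).$$
Averaging and letting $\varepsilon\to0$ gives
$$g\lambda(U)=\bar f(U)\ge c_kM_k\ge c_N\,\eta\,\lambda(U)\ge\lambda(U).$$
This contradicts $g<1$. ∎

### C.4 Proof of Proposition 2

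In all three examples, the queues have a common rate $\lambda$ and there are $N$ servers of rate $1$. Example 1 has an additional server of rate $0$. The choices are i.i.d. across rounds and exchangeable across queues.

Let $f(S)$ be the expected number of servers of rate $1$ chosen by $S$ in a round, and let $g=f([N])/N$. We take $\lambda$ slightly above $g$, so that the slack $1/\lambda$ is close to $1/g$.

**The original run.** Suppose $l$ is nonempty and strictly older than $l'$. Whenever $l'$ clears a packet, swapping the two choices would make $l$ clear one. By exchangeability, $l$ is at least as likely to clear as $l'$.

In any fluid limit, $|h_l-h_{l'}|$ therefore never increases, so all $h_l$ coincide. As $\lambda h_l(u)\le gu<\lambda u$ for $u>0$, all queues are nonempty and the total clearing rate is $Ng$. Thus $D_l(T)/T\to g$ almost surely, and the system is unstable.

**Deviations.** Let $i$ deviate. Let $\tilde f$ be the analogue of $f$ in a given round, conditionally on the past and the current arrivals. In examples 2 and 3, we also condition on the signal of $i$. In each example, the conditional law of the choices stays invariant under permutations of the other queues. We check below that
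$$\tilde f([N])\le Ng,\qquad\tilde f([N])-\tilde f([N]\setminus i)\le g.\tag{9}$$

Consider a fluid limit of any sequence of such deviations. By the swap argument, the $\tilde h_l$ with $l\ne i$ coincide. If $\lambda\tilde h_i(u)>gu$, the first inequality in (9) shows that all other queues are strictly older than $i$, and in particular nonempty. The second then gives $\lambda\tilde h_i'(u)\le g$.

Hence $\lambda\tilde h_i(1)\le g$. By (F4), the benchmark is at most $gT+o(T)$, so there is no regret. It remains to define the examples and verify (9).

1. With probability $g=N/(2N-1)$, the seed assigns the queues to the $N$ servers by a uniform permutation. Otherwise all idle. The others contribute $(N-1)g$. Queue $i$ adds $g$ before its switch, and at most $1-g(N-1)/N=g$ after it.

2. All queues choose independently and uniformly, so $g=c_N$. This is the example of Gaitonde and Tardos (2021). Every choice of $i$ adds the same amount $(1-1/N)^{N-1}$, so $\tilde f([N])=Ng$. This amount is the probability of being alone on a server in the original run, which is at most $g$.

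3. Let $m=\lceil N/2\rceil$. At each round, $m$ uniformly chosen queues are placed on distinct uniform servers, and the other $N-m\ge2$ queues share one further uniform server. Each queue is told only its own servers. Here $g=(m+1)/N$. Given the signal of $i$, its assigned server is free of other queues with probability $m/N$. Any other server is free with probability $(N-m-1)/(N-1)\le m/N$. So $i$ adds at most $m/N\le g$, while the others contribute $m+1-m/N$. ∎
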